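\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
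\newcommand{\cY}{\mathcal Y}
\newcommand{\bS}{\mathbf S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{An exponential instability of the structure preserving infinite Arnoldi method for Hamiltonian delay eigenvalue problems, and a backward stable method for imaginary shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structure preserving infinite Arnoldi method of Appeltans and Michiels keeps its basis neutral for a skew-symmetric form, so that imaginary eigenvalues stay imaginary when errors are made. We prove that this safeguard can stop convergence permanently. The result concerns the shift zero, a constant initial function, and generic single-delay problems from $\cH_\infty$-norm computation with a delay matrix of rank $r$. One error of size about $(r/(r+1))^{2m}$ in step $m$, with all other steps exact, can prevent all but $O(m)$ eigenfunctions from ever being approximated accurately. For $r\ge2$, a random error of this size in the stored coefficients blocks a number of eigenfunctions proportional to $m$, with high probability. We then construct a method without this defect, for arbitrary delays and any imaginary shift. Each step needs one linear solve, and its cost does not depend on the shift. With errors in every step, the method is backward stable within the class of real skew-Hamiltonian operators. Consider finitely many simple eigenvalues that are present in the initial vector, and errors that are small relative to their conditioning. At all but a bounded number of steps, each of them has exactly one approximation, which is imaginary if and only if the eigenvalue is.
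\end{abstract}

\section{Introduction}
We study non-linear eigenvalue problems (NLEVPs) $M(\lambda)v=0$ with characteristic matrix
\begin{equation}\label{eq:M}
M(\lambda)=\lambda I_{2n}-H_0-\sum_{k=1}^K\big(H_{-k}e^{-\lambda\tau_k}+H_ke^{\lambda\tau_k}\big),\qquad 0<\tau_1<\dots<\tau_K,
\end{equation}
under the following standing assumption.

\begin{assumption}\label{as:ham}
The coefficients are real $2n\times2n$ matrices with $(JH_{-k})^\top=JH_k$ for $k=0,\dots,K$, where $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$.
\end{assumption}

It follows that
\begin{equation}\label{eq:sym}
(JM(\lambda))^\top=JM(-\lambda),
\end{equation}
so the spectrum is symmetric about both axes. An eigenvalue is called simple if it is a simple zero of $\det M$.

Such problems arise in robust control. Consider an exponentially stable system $\dot x(t)=A_0x(t)+\sum_kA_kx(t-\tau_k)+Bw(t)$ with output $Cx(t)$, and let $\jmath$ be the imaginary unit. The transfer matrix has the singular value $\gamma>0$ at $\jmath\omega$ exactly when $\jmath\omega$ is an eigenvalue of \eqref{eq:M} with
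\begin{equation}\label{eq:hinf}
H_0=\begin{bmatrix}A_0&\gamma^{-1}BB^\top\\-\gamma^{-1}C^\top C&-A_0^\top\end{bmatrix},\quad
H_{-k}=\begin{bmatrix}A_k&0\\0&0\end{bmatrix},\quad
H_k=\begin{bmatrix}0&0\\0&-A_k^\top\end{bmatrix};
\end{equation}
see \cite[Lemma 2.1]{MG}. Level set algorithms for the $\cH_\infty$-norm must therefore decide, in inexact arithmetic, which eigenvalues are imaginary.

For a Hamiltonian matrix, Mehrmann and Watkins \cite{MW} do so by applying the Arnoldi method to a skew-Hamiltonian transform and orthogonalizing against both the basis $Q$ and $JQ$. A general skew-symmetric form takes the place of $J$ in \cite{MSS}. Appeltans and Michiels \cite{AM} combined these ideas with the infinite Arnoldi method \cite{JMM} to treat \eqref{eq:M}. A related method for symmetric NLEVPs is given in \cite{Mele}. The theory in \cite{AM} is for exact arithmetic, and the behavior under rounding is examined by experiment. Among the questions left open there are the influence of the inner product, and whether exponential carrier functions can be used stably to avoid high polynomial degrees at large shifts.

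This paper determines whether explicit structure preservation is safe. We obtain two results.

Firstly, the method of \cite{AM} is exponentially unstable (Theorem~\ref{th:main}). We prove this for the shift zero, a constant initial function, and generic problems \eqref{eq:hinf} with one delay and $\operatorname{rank}A_1=r$. A single error of size $\eps$, made near step $\log(1/\eps)/(2\log(1+1/r))$, can block all but $O(\log(1/\eps))$ eigenfunctions, however long the iteration is continued. For $r\ge2$ a random error in the stored coefficients also blocks eigenfunctions. The cause is that the inner product sees parts of a function to which the form is blind. Measured by the form, a new Krylov direction is exponentially small. The error takes its place, and all later basis functions are made neutral against the error.

Secondly, the defect can be removed for every problem \eqref{eq:M} and every imaginary shift. We pass to a space in which the form is represented by a unitary operator, and use real linear combinations of complex vectors instead of a squared operator. A single carrier $e^{\sigma\theta}$ can then be factored out exactly. The resulting method has a small structured backward error (Theorem~\ref{th:back}). Under explicit conditions on the errors and the initial vector, it classifies simple eigenvalues correctly as imaginary or not (Theorem~\ref{th:count}). On the generic problems above it resolves the large eigenvalues up to modulus $\eps^{-c}$, for some $c>0$, with errors in every step (Corollary~\ref{co:range}).

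Both results use a normwise error model. The first rules out a stability theorem in that model. It does not predict a particular floating point run, in which neutrality itself holds only approximately. For large $r$ its threshold also lies beyond usual iteration counts, so it does not conflict with the large-scale experiment in \cite{AM}.

Section~\ref{sec:pre} recalls the method of \cite{AM}, and Section~\ref{sec:inst} proves its instability. Section~\ref{sec:new} introduces the new method, which is analyzed in Section~\ref{sec:err}. Section~\ref{sec:ex} gives an example in which the only imaginary eigenvalues are affected, and Section~\ref{sec:con} concludes.

\section{Preliminary results}\label{sec:pre}
\subsection{An equivalent operator and its bilinear form}
Let $X=C([-\tau_K,\tau_K],\C^{2n})$, with norm $\|\cdot\|_\infty$. The eigenvalues of \eqref{eq:M} are those of $\cH\varphi=\varphi'$, defined for continuously differentiable $\varphi$ with
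\[
\varphi'(0)=H_0\varphi(0)+\sum_k\big(H_{-k}\varphi(-\tau_k)+H_k\varphi(\tau_k)\big).
\]
The eigenfunctions are $ve^{\lambda\cdot}$ with $M(\lambda)v=0$. We use the skew-symmetric bilinear form
\begin{equation}\label{eq:S}
\bS(\psi,\varphi)=\psi(0)^\top J\varphi(0)+\sum_{k=1}^K\int_0^{\tau_k}\Big(\psi(\theta)^\top JH_{-k}\varphi(\theta-\tau_k)-\psi(\theta-\tau_k)^\top JH_k\varphi(\theta)\Big)\dd\theta,
\end{equation}
which is $-\mathbf B(\varphi,J\psi)$ in the notation of \cite{AM}, and the seminorm
\[
|\psi|_{\bS}=\sup_{\|\varphi\|_\infty\le1}|\bS(\psi,\varphi)|.
\]
Direct integration gives
\begin{equation}\label{eq:Sexp}
\bS(we^{\zeta\cdot},ve^{\lambda\cdot})=w^\top J\,\frac{M(\lambda)-M(-\zeta)}{\lambda+\zeta}\,v,
\end{equation}
where the quotient means $M'(\lambda)$ if $\zeta=-\lambda$.

A real linear space of real-valued functions in $X$ is \emph{neutral} if $\bS$ vanishes on it. Let $M(0)$ be invertible. By \cite[Section 3]{AM}, the operator $\cH^{-2}$ preserves real functions and is self-adjoint for $\bS$, and for real $\phi_1$ the spaces
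\[
\cK_m=\Span_\R\{\phi_1,\cH^{-2}\phi_1,\dots,\cH^{-2(m-1)}\phi_1\}
\]
are neutral.

Let $\cE_\lambda$ be the span of the eigenfunctions for $\lambda$ and $-\lambda$, which is an eigenspace of $\cH^{-2}$. The method is designed to approximate one direction in $\cE_\lambda$. We therefore measure the quality of a space $\cV$ by
\[
\gap(\lambda,\cV)=\inf\big\{\|f-v\|_\infty:\ f\in\cE_\lambda,\ \|f\|_\infty=1,\ v\in\cV+\jmath\cV\big\}.
\]

\subsection{The structure preserving infinite Arnoldi method with shift zero}
Let $\phi_1$ be a real constant unit vector. Denote by $\cP_m$ the $\R^{2n}$-valued polynomials of degree at most $2m$. We identify them with their vectors of Chebyshev coefficients, with Euclidean norm $\|\cdot\|_2$, so that $\|p\|_\infty\le\sqrt{2m+1}\,\|p\|_2$. For $\varphi\in X$, define the coefficient vector $\widehat\varphi$ by
\[
\bS(p,\varphi)=p^\top\widehat\varphi\quad\text{for all }p\in\cP_m .
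\]
Step $m$ of \cite[Section 4]{AM} starts from an orthonormal basis $\phi_1,\dots,\phi_m$ and computes $\cH^{-2}\phi_m\in\cP_m$. It subtracts the orthogonal projections of this candidate onto $\Span\{\phi_i\}$ and onto $\Span\{\widehat\phi_i\}$, and normalizes the result. We write $P_m$ for the second projector. It enforces neutrality, and has no effect as long as no error has been made.

Suppose that the first error occurs in step $m$, where the candidate becomes $\cH^{-2}\phi_m+\delta$ with $\delta\in\cP_m$, and that everything else is exact. Then every later basis spans a neutral space that contains
\[
\cK_m\quad\text{and}\quad \cH^{-2}\phi_m+(I-P_m)\delta .
\]
In the function space version \cite[Algorithm 3.1]{AM}, the error need not be a polynomial. If $\bS(\delta,\cK_m)=0$, the candidate needs no correction, and the later spaces contain $\cH^{-2}\phi_m+\delta$.

\section{Instability of the explicit orthogonalization}\label{sec:inst}
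In this section $K=1$, time is scaled so that $\tau_1=1$, and $r=\operatorname{rank}H_1\ge1$. Write $M(\lambda,z)$ for \eqref{eq:M} with $e^\lambda$ replaced by $z$, and put $b=M(0)\phi_1$. Since $H_{\pm1}$ have rank $r$, there are polynomials $d_l$ and polynomial vectors $N_l$ with
\[
d(\lambda,z):=\det M(\lambda,z)=\sum_{l=-r}^rd_l(\lambda)z^l,\qquad
N(\lambda,z):=\adj M(\lambda,z)\,b=\sum_{l=-r}^rN_l(\lambda)z^l .
\]
We abbreviate $d(\lambda)=d(\lambda,e^\lambda)$ and $N(\lambda)=N(\lambda,e^\lambda)$. Define the $4n\times(2r+2)$ polynomial matrix $\Sigma$ by
\[
\begin{bmatrix}N(\lambda,z)\\z^{-1}N(\lambda,z)\end{bmatrix}=\Sigma(\lambda)\begin{bmatrix}z^{-r-1}&\cdots&z^{r}\end{bmatrix}^\top .
\]

\begin{assumption}\label{as:gen}
\textup{(i)} $M(0)$ is invertible. \textup{(ii)} $\Sigma(\lambda)$ has full column rank for some $\lambda$. \textup{(iii)} The resultant of $z^rd$ and $z^r(\partial_\lambda d+z\partial_zd)$, taken as polynomials of formal degree $2r$ in $z$, does not vanish identically in $\lambda$.
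\end{assumption}

Appendix~\ref{ap:gen} shows that, for all $n\ge r\ge1$, this holds for almost every problem \eqref{eq:hinf} with $\operatorname{rank}A_1=r$ and almost every $\phi_1$. Below, $\nu$ denotes a constant that depends only on $M$ and $\phi_1$, and that may grow from line to line.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:gen} there are $\nu$, $R_0$ and $m_0$ with the following properties. Without errors, $\gap(\lambda,\cK_m)\to0$ as $m\to\infty$ for every eigenvalue with $|\lambda|\ge R_0$. However, let $m\ge m_0$ and
\[
\eps\ge m^\nu\Big(\frac r{r+1}\Big)^{2m}.
\]
\begin{enumerate}
\item[\textup{(a)}] Let $\delta$ be uniformly distributed on the sphere $\|\delta\|_2=\eps$ in $\cP_m$. With probability at least $1-1/m$, all but at most $m$ of the eigenvalue pairs $\pm\lambda$ with $R_0\le|\lambda|\le1.8m$ satisfy
\[
\gap(\lambda,\cV)\ge m^{-\nu}
\]
for every neutral $\cV$ containing $\cK_m$ and $\cH^{-2}\phi_m+(I-P_m)\delta$. This range contains $(1.8r/\pi+o(1))m$ pairs, and $1.8r/\pi>1.14$ if $r\ge2$.
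\item[\textup{(b)}] There is a real, continuously differentiable $\delta$ with $\|\delta\|_\infty\le\eps$ and $\bS(\delta,\cK_m)=0$ such that
\[
\gap(\lambda,\cV)\ge|\lambda|^{-\nu}
\]
for all eigenvalues with $|\Im\lambda|\ge4\pi m$ and every neutral $\cV$ containing $\cK_m$ and $\cH^{-2}\phi_m+\delta$. Only $O(m)$ eigenvalues have $|\Im\lambda|<4\pi m$.
\end{enumerate}
\end{theorem}

For small $\eps$ one can take $m\sim\log(1/\eps)/(2\log(1+1/r))$. For the blocked eigenvalues of modulus $O(m)$, the attainable accuracy is then a power of $1/\log(1/\eps)$.

\subsection{A scalar model of the Krylov subspace}
We first show that the form hardly sees the new Krylov direction. The Krylov functions turn out to be images of scalar polynomials. The norm controls these polynomials on $[-r-1,r+1]$, whereas the form involves only $[-r,r]$.

\begin{lemma}\label{le:small}
For large $m$ there is a $\psi_m\in\cH^{-2}\phi_m+\cK_m$ with $|\psi_m|_{\bS}\le m^\nu(r/(r+1))^{2m}$.
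\end{lemma}
\begin{proof}
Let $D=\mathrm d/\mathrm d\theta$. Power series in $D$ act on polynomials, and $e^{D}$ is the unit shift. For a scalar polynomial $u$ put
\[
(\cN u)(\theta)=(N(D)u)(\theta)=\sum_{l=-r}^r\big(N_l(D)u\big)(\theta+l).
\]
From $MN=db$ we get $M(D)\cN u=(d(D)u)\,b$. Hence $\cN u$ is in the domain of $\cH^2$ if $d(D)u$ and its derivative vanish at $0$.

By \eqref{eq:sym} the function $d$ is even, and $d(0)\ne0$. So there are unique even polynomials $u_i$, of degree $2i$, with $d(D)u_i=\theta^{2i}/(2i)!$. They satisfy $\cN u_0=\phi_1$ and $u_{i+1}''=u_i$. Therefore $\cH^{-2i}\phi_1=\cN u_i$, and
\[
\cK_m=\{\cN u:\ u\text{ real and even},\ \deg u\le2m-2\}.
\]
Write $\phi_m=\cN u$ with $u=c\,\theta^{2m-2}+\cdots$. Then $\cH^{-2}\phi_m+\cK_m$ consists of the functions $\cN v$ with $v$ real and even, and with leading term $c\,\theta^{2m}/(2m(2m-1))$.

We first bound $c$. By Assumption~\ref{as:gen}(ii) there are a polynomial matrix $Z$ and a polynomial $p\ne0$ with
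\begin{equation}\label{eq:bez}
Z(\lambda)\Sigma(\lambda)=p(\lambda)I_{2r+2}.
\end{equation}
For $\theta\in[0,1]$ this gives
\[
\big[(p(D)u)(\theta+l)\big]_{l=-r-1}^{r}=Z(D)\begin{bmatrix}\phi_m(\theta)\\\phi_m(\theta-1)\end{bmatrix}.
\]
Since $\|\phi_m\|_\infty\le\sqrt{2m}$, Markov's inequality yields $|p(D)u|\le m^\nu$ on $[-r-1,r+1]$. Let $p_a\lambda^a$ be the lowest nonzero term of $p$. Then $p(D)u$ has degree $2m-2-a$, and its leading coefficient has modulus at least $|cp_a|$. A monic polynomial of degree $k$ has maximum modulus at least $((r+1)/2)^k$ on this interval. Thus
\begin{equation}\label{eq:c}
|c|\le m^\nu\big(2/(r+1)\big)^{2m}.
\end{equation}

Next, compare the coefficients of $z^{\pm(r+1)}$ in $MN=db$. This gives $H_1N_r=0$ and $H_{-1}N_{-r}=0$. Consequently, for $\psi=\cN v$ and $\theta\in[0,1]$, the three quantities
\[
\psi(0),\qquad H_1\psi(\theta),\qquad H_{-1}\psi(\theta-1)
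\]
involve $v$ and its derivatives only on $[-r,r]$. By \eqref{eq:S} and Assumption~\ref{as:ham}, the sum of their maximum norms bounds $|\psi|_{\bS}$. Markov's inequality gives $|\cN v|_{\bS}\le m^\nu\max_{[-r,r]}|v|$.

Choose for $v$ the Chebyshev polynomial of $[-r,r]$ with the required leading term. It is even, and $|v|\le|c|(r/2)^{2m}$ on $[-r,r]$. With \eqref{eq:c}, the function $\psi_m=\cN v$ has the stated property.
\end{proof}

\subsection{Properties of the eigenfunctions}
For an eigenvalue $\lambda$, put
\[
f_\lambda=N(\lambda)e^{\lambda\cdot},\qquad c_\lambda=f_\lambda+f_{-\lambda},\qquad s_\lambda=f_\lambda-f_{-\lambda}.
\]
Let $Y(\lambda)=\adj(JM(\lambda))$ and $\beta(\lambda)=(Jb)^\top Y(\lambda)Jb$.

\begin{lemma}\label{le:id}
Let $M(0)$ be invertible. Every eigenvalue $\lambda$ satisfies
\[
|\beta(\lambda)|\,\|Y(\lambda)\|=\|N(\lambda)\|\,\|N(-\lambda)\|,\qquad
\bS(\phi_1,f_{\pm\lambda})=\mp\frac{\beta(\lambda)}\lambda,\qquad
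\bS(s_\lambda,c_\lambda)=-2\beta(\lambda)d'(\lambda).
\]
Moreover, $\bS(\cK_m,c_\lambda)=0$ for all $m$, and $\bS(s_\lambda,c_\zeta)=0$ for all eigenvalues $\zeta\ne\pm\lambda$.
\end{lemma}
\begin{proof}
We have $N(\lambda)=Y(\lambda)Jb$, and $Y(-\lambda)=Y(\lambda)^\top$ by \eqref{eq:sym}. So $\beta$ is even. At an eigenvalue $Y$ has rank at most one, whence
\[
N(\lambda)N(-\lambda)^\top=\beta(\lambda)Y(\lambda).
\]
Taking norms gives the first identity. By \eqref{eq:Sexp} and \eqref{eq:sym}, $\bS(\phi_1,f_\lambda)=-(Jb)^\top N(\lambda)/\lambda$, which is the second. The same equations give $\bS(f_\zeta,f_\lambda)=0$ for $\zeta\ne-\lambda$. They also give, with Jacobi's formula,
\[
\bS(f_{-\lambda},f_\lambda)=N(-\lambda)^\top JM'(\lambda)N(\lambda)=\beta(\lambda)\tr\big(JM'(\lambda)Y(\lambda)\big)=\beta(\lambda)d'(\lambda).
\]
Finally, $\bS(\cH^{-2i}\phi_1,c_\lambda)=\lambda^{-2i}\bS(\phi_1,c_\lambda)=0$.
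\end{proof}

\begin{lemma}\label{le:bounds}
There is an $R_0\ge2$ such that every eigenvalue with $|\lambda|\ge R_0$ is simple, has $\cE_\lambda=\Span\{c_\lambda,s_\lambda\}$, and satisfies
\[
e^{|\Re\lambda|},\ \|Y(\lambda)\|,\ \|f_\lambda\|_\infty\le|\lambda|^\nu,\qquad
\|N(\lambda)\|,\ |d'(\lambda)|,\ |\beta(\lambda)|\ge|\lambda|^{-\nu}.
\]
The number of eigenvalues with $|\lambda|\le R$ is $2rR/\pi+o(R)$.
\end{lemma}
\begin{proof}
Assumption~\ref{as:gen}(iii) implies $d_r\ne0$ and $d_{-r}\ne0$. Cauchy's root bound, applied to $d(\lambda,z)=0$ as an equation in $z$ and in $1/z$, gives $|e^{\pm\lambda}|\le|\lambda|^\nu$. The other upper bounds follow.

Identity \eqref{eq:bez} expresses $p(\lambda)$ as a combination of the entries of $N(\lambda)$ with polynomially bounded coefficients. This bounds $\|N(\lambda)\|$ from below. Likewise, the resultant is such a combination of $d(\lambda)=0$ and $d'(\lambda)$, which bounds $|d'(\lambda)|$. Lemma~\ref{le:id} then bounds $|\beta(\lambda)|$.

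The count is the classical fact that $\sum_{l=-r}^rd_l(\lambda)e^{l\lambda}$, with polynomial coefficients and $d_{\pm r}\ne0$, has $2rR/\pi+o(R)$ zeros of modulus at most $R$ \cite[Chapter 12]{BC}.
\end{proof}

Neutrality against $\phi_1$ leaves only the direction $c_\lambda$ available in $\cE_\lambda$. The next lemma shows that neutrality against an error removes that direction as well.

\begin{lemma}\label{le:block}
Let $\cE_\lambda=\Span\{c_\lambda,s_\lambda\}$, and let the neutral space $\cV$ contain $\cK_m$ and $\cH^{-2}\phi_m+\delta$. If the denominators below are nonzero, then
\[
\gap(\lambda,\cV)\ge\frac1{(1+a_1)(1+a_2)},\qquad
a_1=\frac{|\phi_1|_{\bS}\|s_\lambda\|_\infty}{|\bS(\phi_1,s_\lambda)|},\quad
a_2=\frac{|\psi_m+\delta|_{\bS}\|c_\lambda\|_\infty}{|\bS(\delta,c_\lambda)|}.
\]
\end{lemma}
\begin{proof}
Let $f=xc_\lambda+ys_\lambda$, $v\in\cV+\jmath\cV$ and $t=\|f-v\|_\infty$. Both $\phi_1$ and $\psi_m+\delta$ belong to $\cV$, and $\psi_m\in\cK_{m+1}$. By neutrality and Lemma~\ref{le:id},
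\[
y\,\bS(\phi_1,s_\lambda)=\bS(\phi_1,f-v),\qquad
x\,\bS(\delta,c_\lambda)=\bS(\psi_m+\delta,f-v-ys_\lambda).
\]
Hence $\|ys_\lambda\|_\infty\le a_1t$ and $\|xc_\lambda\|_\infty\le a_2(1+a_1)t$. Adding these gives $\|f\|_\infty\le(1+a_1)(1+a_2)t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
The operator $\cH^{-2}$ is compact. By Runge's theorem, its spectral projector $\Pi$ at $\lambda^{-2}$ is a norm limit of polynomials in $\cH^{-2}$. For $|\lambda|\ge R_0$ its range is $\cE_\lambda$, and $\bS(\Pi\phi_1,s_\lambda)=\bS(\phi_1,s_\lambda)\ne0$. So $\Pi\phi_1\neq0$, which proves convergence without errors.

By the preceding lemmas, $a_1\le|\lambda|^\nu$ and $|\psi_m|_{\bS}\le\eps$. It remains to bound from below the pairing of the error with $c_\lambda$.

\medskip\noindent\emph{Part} (a).
Let $\Lambda$ contain one member of each pair $\pm\lambda$ with $R_0\le|\lambda|\le1.8m$. Its size follows from Lemma~\ref{le:bounds}. For $\lambda\in\Lambda$, let $\tilde s_\lambda$ be the Chebyshev truncation of $s_\lambda$ to degree $2m$. On the Bernstein ellipse with parameter $e^{1/2}$,
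\[
\|s_\lambda(\theta)\|\le m^\nu e^{1.8m\sinh(1/2)}\le m^\nu e^{0.94m}.
\]
The truncation error is at most a constant times $e^{-m}$ times this maximum \cite[Theorem 8.2]{Tr}. Thus $\|s_\lambda-\tilde s_\lambda\|_\infty\le m^\nu e^{-0.06m}$.

Let $(x_\zeta)_{\zeta\in\Lambda}$ be complex numbers with $\max|x_\zeta|=|x_\lambda|=1$. By Lemmas~\ref{le:id} and~\ref{le:bounds}, for large $m$,
\[
\Big|\bS\Big(\tilde s_\lambda,\sum_\zeta x_\zeta c_\zeta\Big)\Big|\ge|\bS(s_\lambda,c_\lambda)|-m^\nu e^{-0.06m}\ge m^{-\nu}.
\]
Since $\|\tilde s_\lambda\|_2\le m^\nu$, we conclude that
\begin{equation}\label{eq:indep}
\Big\|\sum_\zeta x_\zeta\widehat c_\zeta\Big\|_2\ge m^{-\nu}\max_\zeta|x_\zeta|.
\end{equation}

The projector $P_m$ has rank at most $m$. Any $m+1$ of the vectors $\widehat c_\zeta$ therefore have a nontrivial combination in its kernel. By \eqref{eq:indep}, one of them satisfies $\|(I-P_m)\widehat c_\zeta\|_2\ge m^{-\nu}/(m+1)$. This bound thus holds for all but at most $m$ elements of $\Lambda$.

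Now $\bS((I-P_m)\delta,c_\zeta)=\delta^\top(I-P_m)\widehat c_\zeta$. For a real unit vector $w$, the probability that $|\delta^\top w|\le t\eps$ is at most $t\sqrt{\dim\cP_m}$. Apply this to the larger of the real and imaginary parts of $(I-P_m)\widehat c_\zeta$, with $t=m^{-3}$, and sum over the $O(m)$ indices. With probability at least $1-1/m$, all non-exceptional $\zeta$ satisfy
\[
|\bS((I-P_m)\delta,c_\zeta)|\ge\eps m^{-\nu}.
\]
Since also $|(I-P_m)\delta|_{\bS}\le m^\nu\eps$, Lemma~\ref{le:block} applies to the error $(I-P_m)\delta$ with $a_2\le m^\nu$.

\medskip\noindent\emph{Part} (b).
We first treat one eigenvalue with $|\Im\lambda|\ge4\pi m$. Fix a smooth $\chi_0$ with integral one and support in $(1/4,3/4)$, and put $\chi=e^{-\lambda\theta}(\chi_0-\chi_0'/(2\lambda))$. Integration by parts gives $\int\chi e^{\lambda\theta}=1$ and $\int\chi e^{-\lambda\theta}=0$. With $h=\pi/|\Im\lambda|$, define
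\[
(\mathcal D\chi)(\theta)=\tfrac14\big(2\chi(\theta)-\chi(\theta+h)-\chi(\theta-h)\big),\qquad \varrho=\mathcal D^m\chi .
\]
Since $mh\le1/4$, the support of $\varrho$ lies in $(0,1)$. The operator $\mathcal D$ is symmetric and does not increase the $C^1$-norm. It lowers polynomial degrees by two, and it multiplies $e^{\pm\lambda\theta}$ by $\vartheta=(1+\cosh(h\Re\lambda))/2\ge1$. Hence $\varrho$ integrates to zero against $e^{-\lambda\theta}$ and against all polynomials of degree below $2m$, while $\int\varrho e^{\lambda\theta}=\vartheta^m$.

For a unit vector $w\in\C^{2n}$, let $\delta_\lambda(\theta)=\big(\varrho(\theta)-e^\lambda\varrho(\theta+1)\big)w$. By \eqref{eq:S},
\[
\bS(\delta_\lambda,\varphi)=\int_0^1\varrho(\theta)\,w^\top J\big(H_{-1}\varphi(\theta-1)+e^\lambda H_1\varphi(\theta)\big)\dd\theta .
\]
So $\bS(\delta_\lambda,\cK_m)=0$. Because $M(\lambda)N(\lambda)=0$, a suitable $w$ gives
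\begin{equation}\label{eq:pair}
|\bS(\delta_\lambda,c_\lambda)|=\vartheta^m\big\|(H_{-1}e^{-\lambda}+H_1e^\lambda)N(\lambda)\big\|\ge\|(\lambda I-H_0)N(\lambda)\|.
\end{equation}
For large $m$ this is at least $|\lambda|^{-\nu}$, and $\|\delta_\lambda\|_{C^1}\le|\lambda|^\nu$. After taking the real or imaginary part and scaling, we may assume that $\delta_\lambda$ is real, with $\|\delta_\lambda\|_{C^1}\le1$ and $|\bS(\delta_\lambda,c_\lambda)|\ge|\lambda|^{-\nu}$.

Now list these eigenvalues as $\lambda_1,\lambda_2,\dots$ by increasing modulus, so that $k=O(|\lambda_k|)$. With $t_k$ independent and uniform on $[-1,1]$, put
\[
\delta=\frac\eps2\sum_{k\ge1}\frac{t_k}{k^2}\,\delta_{\lambda_k}.
\]
Conditioning on the other coefficients shows that the event
\[
|\bS(\delta,c_{\lambda_k})|<\frac{\eps}{4k^4}\,|\bS(\delta_{\lambda_k},c_{\lambda_k})|
\]
has probability at most $1/(2k^2)$. These probabilities sum to less than one. Some choice of the $t_k$ therefore gives $|\bS(\delta,c_{\lambda_k})|\ge\eps|\lambda_k|^{-\nu}$ for all $k$, and Lemma~\ref{le:block} applies. The last assertion follows from Lemma~\ref{le:bounds}. \qed

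\begin{remark}
Part (b) uses the inner product only through the bound $\|\phi_m\|_\infty\le m^\nu$. A Legendre or Sobolev inner product on $[-1,1]$ therefore does not help. What must change is the part of a function that the norm measures.
\end{remark}

\section{A structure preserving method for imaginary shifts}\label{sec:new}
We return to the general problem \eqref{eq:M}. Let $\sigma\in\jmath\R$ with $M(\sigma)$ invertible. The construction combines three known ideas: product state spaces for delay equations \cite{CZ}, factored delay terms as in \cite{VJM}, and the fact that $\jmath$ times a complex Hamiltonian matrix is skew-Hamiltonian as a real matrix of twice the size \cite{BMX}.

\subsection{An operator for which the form is unitary}
Choose factorizations $JH_{-k}=U_kV_k^\top$ with $U_k,V_k\in\R^{2n\times r_k}$ and $r_k\ge1$. They need not have minimal rank, and $V_k=I$ is allowed. Then $JH_k=V_kU_k^\top$.

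Let $\cY$ be the Hilbert space of triples $(x,\xi,\eta)$ with $x\in\C^{2n}$ and $\xi_k,\eta_k\in L^2([0,\tau_k],\C^{r_k})$ for $k=1,\dots,K$. Define
\[
\cJ(x,\xi,\eta)=(Jx,-\eta,\xi),\qquad
\iota\varphi=\big(\varphi(0),\,(V_k^\top\varphi(\cdot-\tau_k))_k,\,(U_k^\top\varphi)_k\big)\quad(\varphi\in X).
\]
The operator $\cJ$ is unitary, $\cJ^2=-I$, and $\bS(\psi,\varphi)=\langle\overline{\iota\psi},\cJ\iota\varphi\rangle$. Next define
\[
\cA_\sigma(x,\xi,\eta)=\Big((H_0-\sigma I)x+J^{-1}\sum_k\big(U_k\xi_k(0)+e^{\sigma\tau_k}V_k\eta_k(\tau_k)\big),\ \xi',\ \eta'\Big)
\]
for $\xi_k,\eta_k\in H^1$ with $\xi_k(\tau_k)=e^{-\sigma\tau_k}V_k^\top x$ and $\eta_k(0)=U_k^\top x$. This represents $\cH-\sigma$ after the carrier $e^{\sigma\theta}$ has been divided out of $\xi$ and $\eta$.

\begin{proposition}\label{pr:T}
The operator $\cT=\jmath\cA_\sigma^{-1}$ is compact, and $\cJ\cT$ is skew-Hermitian. Its nonzero eigenvalues are $\mu=\jmath/(\lambda-\sigma)$, where $\lambda$ runs through the eigenvalues of \eqref{eq:M}. If $\lambda$ is simple, so is $\mu$. Moreover, $\mu$ is real if and only if $\lambda$ is imaginary.
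\end{proposition}
\begin{proof}
The equation $(\cA_\sigma-s)(x,\xi,\eta)=(a,f,g)$ is equivalent to
\begin{equation}\label{eq:res}
\begin{aligned}
M(\sigma+s)x&=-a+J^{-1}\sum_k\int_0^{\tau_k}e^{-st}\big(e^{(\sigma+s)\tau_k}V_kg_k(t)-U_kf_k(t)\big)\dd t,\\
\xi_k(\theta)&=e^{s\theta-(\sigma+s)\tau_k}V_k^\top x-\int_\theta^{\tau_k}e^{s(\theta-t)}f_k(t)\dd t,\\
\eta_k(\theta)&=e^{s\theta}U_k^\top x+\int_0^\theta e^{s(\theta-t)}g_k(t)\dd t .
\end{aligned}
\end{equation}
This gives compactness and the spectrum. At a simple zero of $\det M$, the residue of $M^{-1}$ has rank one, and hence so does the residue of the resolvent.

For $y=(x,\xi,\eta)$ in the domain, the boundary conditions and integration by parts give
\[
\langle y,\cJ\cA_\sigma y\rangle=x^*J(H_0-\sigma I)x+2\Re\sum_k\Big(\eta_k(0)^*\xi_k(0)+\int_0^{\tau_k}\eta_k^*\xi_k'\dd\theta\Big).
\]
This is real, since $J(H_0-\sigma I)$ is Hermitian. Hence $\langle w,\cJ\cT w\rangle$ is imaginary for all $w\in\cY$.
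\end{proof}

From now on we regard $\cY$ as a \emph{real} Hilbert space, with inner product $\Re\langle\cdot,\cdot\rangle$, and write $\dagger$ for the corresponding adjoint. A real-linear operator $E$ is \emph{skew-Hamiltonian} if $(\cJ E)^\dagger=-\cJ E$. By Proposition~\ref{pr:T}, $\cT$ has this property without being squared. We can thus apply the isotropic Arnoldi process of \cite{MW} to it.

\begin{algo}\label{al:new}
Choose a unit vector $q_1\in\cY$ with polynomial components. For $m=1,2,\dots$, with $Q_m=[q_1\ \cdots\ q_m]$:
\begin{enumerate}
\item Compute $w=\cT q_m$ from \eqref{eq:res} with $s=0$.
\item Compute the real vectors $\Psi_{[1:m,m]}=Q_m^\dagger w$ and $\Upsilon_{[1:m,m]}=(\cJ Q_m)^\dagger w$.
\item Determine $h_m=\Psi_{[m+1,m]}\ge0$ and a unit vector $q_{m+1}$, orthogonal to $Q_m$ and $\cJ Q_m$, from
\[
h_mq_{m+1}=w-Q_m\Psi_{[1:m,m]}-\cJ Q_m\Upsilon_{[1:m,m]}.
\]
\item Return $\sigma+\jmath/\hat\mu$ for the nonzero eigenvalues $\hat\mu$ of $\Psi_m=\Psi_{[1:m,1:m]}$.
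\end{enumerate}
\end{algo}

\subsection{Numerical implementation}
We store $\xi_k$ and $\eta_k$ by their coefficients in the orthonormal Legendre polynomials $p_l$ of $[0,\tau_k]$. The inner product is then Euclidean, and $\cJ$ is a signed permutation. With $b_l=\tau_k/(2\sqrt{4l^2-1})$,
\[
\int_0^\theta p_0=\frac{\tau_k}2p_0+b_1p_1,\qquad\int_0^\theta p_l=b_{l+1}p_{l+1}-b_lp_{l-1}\quad(l\ge1).
\]
An application of $\cT$ therefore consists of one solve with $M(\sigma)$, products with $U_k$, $V_k$ and their transposes, and a tridiagonal update. It raises the degree by at most one, whatever the size of $\sigma$, and involves no interpolation. For a constant $q_1$, the orthogonalization in step $m$ costs $O(m(n+m\sum_kr_k))$ operations.

\section{Error analysis}\label{sec:err}
We now allow errors in every step. Subscript $F$ denotes the Frobenius norm.

\begin{assumption}\label{as:err}
After $m$ steps, the computed vectors, the real $(m+1)\times m$ Hessenberg matrix $\Psi$ and the real upper triangular matrix $\Upsilon$ satisfy
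\[
\cT Q_m=Q_{m+1}\Psi+\cJ Q_m\Upsilon+\Delta,\qquad\|\Delta\|_F\le\eps\|\cT\|,\qquad\|W^\dagger W-I\|_F\le\eps\le\tfrac14,
\]
where $W=[Q_{m+1}\ \ \cJ Q_{m+1}]$.
\end{assumption}

The columns of $\Delta$ are the local errors of the individual steps. Nothing is assumed about the size of the corrections $\Upsilon$. If $\cJ$ is read as an imaginary unit, steps 2 and 3 are an ordinary complex QR factorization. Householder orthogonalization \cite[Chapter 19]{Hi} thus provides these bounds, with $\eps$ determined by the errors in step 1 and by the unit roundoff times a low-degree polynomial in the dimensions.

The next theorem is the counterpart of the known stability of orthogonal symplectic reductions of matrices \cite{BKM}. The perturbation in its proof is a standard structured mapping \cite{MMT}.

\begin{theorem}\label{th:back}
Let Assumption~\ref{as:err} hold and put $\eps'=20\eps\|\cT\|$. There is a $\widetilde Q_{m+1}$ with $[\widetilde Q_{m+1}\ \ \cJ\widetilde Q_{m+1}]$ orthonormal and $\|\widetilde Q_{m+1}-Q_{m+1}\|_F\le\eps$, and there are skew-Hamiltonian operators $E$ and $E'$, such that
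\begin{align*}
(\cT+E)\widetilde Q_m&=\widetilde Q_{m+1}\Psi,&\|E\|&\le\eps',\\
(\cT+E')\widetilde Q_m&=\widetilde Q_m\Psi_m,&\|E'\|&\le\eps'+2h_m .
\end{align*}
\end{theorem}
\begin{proof}
We have $\cJ W=WJ_0$ with $J_0=\left[\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right]$, so $W^\dagger W$ commutes with $J_0$. The polar factor $W(W^\dagger W)^{-1/2}$ therefore has the form $[\widetilde Q_{m+1}\ \ \cJ\widetilde Q_{m+1}]$. Its Frobenius distance to $W$ is at most $\eps$.

By Assumption~\ref{as:err}, the matrix obtained by stacking $\Psi$ and $\Upsilon$ has spectral norm at most $2\|\cT\|$. Hence
\[
\cT\widetilde Q_m=\widetilde Q_{m+1}\Psi+\cJ\widetilde Q_m\Upsilon+\widetilde\Delta,\qquad\|\widetilde\Delta\|_F\le4\eps\|\cT\|.
\]
The matrix $(\cJ\widetilde Q_m)^\dagger\cT\widetilde Q_m=\Upsilon+(\cJ\widetilde Q_m)^\dagger\widetilde\Delta$ is skew-symmetric. Since $\Upsilon$ is triangular,
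\[
\sqrt2\,\|\Upsilon\|_F\le\|\Upsilon+\Upsilon^\top\|_F\le2\|\widetilde\Delta\|_F .
\]
Thus $F=\cJ(\widetilde Q_{m+1}\Psi-\cT\widetilde Q_m)$ has norm at most $4(1+\sqrt2)\eps\|\cT\|\le\eps'/2$. Also, $\widetilde Q_m^\dagger F$ is skew-symmetric. It follows that
\[
\cJ E:=F\widetilde Q_m^\dagger-\widetilde Q_mF^\dagger(I-\widetilde Q_m\widetilde Q_m^\dagger)
\]
is skew-symmetric, maps $\widetilde Q_m$ to $F$, and has norm at most $2\|F\|$. For $E'$, use the same formula with $F=\cJ(\widetilde Q_m\Psi_m-\cT\widetilde Q_m)$.
\end{proof}

We turn to the question that matters for level set algorithms. Let $\mu_1,\dots,\mu_p$ be simple nonzero eigenvalues of $\cT$. We describe their conditioning by three numbers.
\begin{itemize}
\item The closed disc $D_l$ with center $\mu_l$ and radius $\rho<|\mu_l|$ contains no other point of the spectrum. It does not meet $\R$ if $\mu_l\notin\R$.
\item $\|(\zeta-\cT)^{-1}\|\le\kappa$ on a set $\Gamma\subset\C$ that contains the circles $\partial D_l$.
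\item The spectral component of $q_1$ at each $\mu_l$ has norm at least $\alpha$, where $0<\alpha\le1$.
\end{itemize}
Let $\mathsf s_1\ge\mathsf s_2\ge\cdots$ be the singular values of $\cT$ as a real operator. Let $m_*$ be the least positive integer with $\prod_{i\le m_*}(8\kappa\mathsf s_i+\frac12)\le1$. Appendix~\ref{ap:sv} shows that, for an absolute constant $C_0$,
\begin{equation}\label{eq:mstar}
m_*\le C_0\Big(\kappa\sum_kr_k\tau_k+n\log(2\kappa\|\cT\|)\Big).
\end{equation}

\begin{theorem}\label{th:count}
Let Assumption~\ref{as:err} hold with $320\rho\kappa^2\|\cT\|\eps\le\alpha$. Then $h_i>1/(8\kappa)$ for fewer than $m_*$ indices $i\le m$. If $m\ge m_*$, $7^{m-1}\ge1/\alpha$ and $h_m\le1/(8\kappa)$, then the following hold.
\begin{enumerate}
\item $\Psi_m$ has no eigenvalue in $\Gamma$, and exactly one eigenvalue $\hat\mu_l$, counted with multiplicity, in each $D_l$.
\item $\hat\mu_l$ is real if and only if $\mu_l$ is real.
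\item With $t_m=20\eps\|\cT\|+7^{1-m}\rho/\alpha$, we have $|\hat\mu_l-\mu_l|\le2\rho\kappa t_m$. If $y$ is a corresponding unit eigenvector of $\Psi_m$, then $Q_my$ lies within $3\rho\kappa^2t_m$ of the eigenspace for $\mu_l$, in the complexification of the real space $\cY$.
\end{enumerate}
\end{theorem}
\begin{proof}
Note that $\kappa\|\cT\|\ge\rho\kappa\ge1$ and $16\rho\kappa^2\eps'\le\alpha$. In particular, $\kappa\eps'\le1/16$.

\emph{Subdiagonal entries.} We compare their products with singular values, as is usual for compact operators \cite{Mo}. For $i_1<\dots<i_k$, the submatrix of $\Psi$ with rows $i_a+1$ and columns $i_a$ is triangular, with diagonal $h_{i_1},\dots,h_{i_k}$. By Theorem~\ref{th:back},
\[
\prod_{a=1}^k8\kappa h_{i_a}\le\prod_{i=1}^k8\kappa(\mathsf s_i+\eps')\le\prod_{i=1}^k\big(8\kappa\mathsf s_i+\tfrac12\big).
\]
The factors on the right do not increase, so the product is at most one for $k\ge m_*$. This proves the first claim. For $m\ge m_*$ it also gives
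\begin{equation}\label{eq:prod}
h_1\cdots h_m\le(8\kappa)^{-m}.
\end{equation}

\emph{Perturbed eigenspaces.} The complexification of the real operator $\cT$ is $\cT\oplus\overline\cT$, and $q\in\cY$ corresponds to $(q,\bar q)/\sqrt2$. Since $\cT^*=\cJ\cT\cJ^{-1}$, this operator has the same resolvent norm as $\cT$, and each $\mu_l$ is a double semisimple eigenvalue of it.

Let $G$ be skew-Hamiltonian with $\kappa\|G\|<1$. Then $\cT+G$ has no spectrum in $\Gamma$, and its spectral subspace for $D_l$ has dimension two. The spectral projector is self-adjoint for the bilinear extension of the form $\Re\langle\cdot,\cJ\cdot\rangle$. The form is therefore nondegenerate on this subspace. This has two consequences. A subspace of it on which the form vanishes has dimension at most one. Also, $\cT+G$ acts on it as a scalar, because all skew-symmetric forms in dimension two are proportional.

\emph{At most one eigenvalue.} Take $G=E'$, for which $\kappa\|E'\|\le5/16$. The range of $\widetilde Q_m$ is invariant under $\cT+E'$, and the form vanishes on it. So $\Psi_m$ has no eigenvalue in $\Gamma$ and at most one in $D_l$.

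\emph{At least one eigenvalue.} Take $G=E$. Let $\Pi$ and $\widetilde\Pi$ be the spectral projectors for $D_l$ before and after this perturbation, and let $\tilde\mu$ be the perturbed eigenvalue. The contour integrals give
\[
\|\Pi\|\le\rho\kappa,\qquad\|\widetilde\Pi\|\le2\rho\kappa,\qquad\|\widetilde\Pi-\Pi\|\le2\rho\kappa^2\eps'\le\alpha/8 .
\]
Hence $\|\widetilde\Pi\tilde q_1\|\ge\alpha/\sqrt2-\rho\kappa\eps-\alpha/8\ge\alpha/2$. A unit vector $w$ in the range of $\widetilde\Pi$ satisfies $(\tilde\mu-\mu_l)\Pi w=\Pi Ew$ and $\|\Pi w\|\ge7/8$. Therefore
\[
|\tilde\mu-\mu_l|\le2\rho\kappa\eps'\le\rho/8 .
\]
Let $\chi$ be the characteristic polynomial of $\Psi_m$. The Arnoldi relation gives
\begin{equation}\label{eq:char}
\chi(\cT+E)\tilde q_1=h_1\cdots h_m\,\tilde q_{m+1}.
\end{equation}
Applying $\widetilde\Pi$ and using \eqref{eq:prod}, we obtain
\begin{equation}\label{eq:chi}
|\chi(\tilde\mu)|\le\frac{4\rho\kappa}\alpha(8\kappa)^{-m}\le\frac\rho{2\alpha}\Big(\frac\rho8\Big)^{m-1}.
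\end{equation}
Every zero of $\chi$ outside $D_l$ is at distance at least $7\rho/8$ from $\tilde\mu$. If all zeros were outside, \eqref{eq:chi} would give $7^m\le4/\alpha$, contrary to the hypothesis. This proves assertion 1. Assertion 2 follows because $\Psi_m$ is real, and $D_l$ is either symmetric about $\R$ or disjoint from it.

\emph{Accuracy.} Write $\chi(\zeta)=(\zeta-\hat\mu_l)\chi_1(\zeta)$, so that $|\chi_1(\tilde\mu)|\ge(7\rho/8)^{m-1}$. By \eqref{eq:chi}, $|\hat\mu_l-\tilde\mu|\le7^{1-m}\rho/\alpha$, which gives the eigenvalue bound.

The vector $w=\chi_1(\cT+E)\tilde q_1$ is a multiple of $\widetilde Q_my$. Applying $\widetilde\Pi$ shows that $\|w\|\ge|\chi_1(\tilde\mu)|\alpha/(4\rho\kappa)$. With \eqref{eq:prod} and \eqref{eq:char}, this yields $\|(\cT-\hat\mu_l)w\|\le t_m\|w\|$. By the maximum principle, $(\zeta-\cT)^{-1}(I-\Pi)$ has norm at most $2\rho\kappa^2$ on $D_l$. Thus $\|(I-\Pi)w\|\le2\rho\kappa^2t_m\|w\|$. Replacing $\widetilde Q_m$ by $Q_m$ adds at most $\eps\le\rho\kappa^2t_m$.
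\end{proof}

All imaginary eigenvalues satisfy $|\lambda|\le\sum_{k=-K}^K\|H_k\|$. Suppose that they are simple and present in $q_1$. Take their images as $\mu_1,\dots,\mu_p$, and include in $\Gamma$ the image of this segment of the imaginary axis, outside the discs. At the steps covered by Theorem~\ref{th:count}, Algorithm~\ref{al:new} then returns exactly the right number of imaginary values on the segment.

We can now compare the two methods on the same problems.

\begin{corollary}\label{co:range}
In the setting of Section~\ref{sec:inst}, let Assumption~\ref{as:gen} hold. Run Algorithm~\ref{al:new} with $\sigma=0$ and $q_1=\iota\phi_1/\|\iota\phi_1\|$, subject to Assumption~\ref{as:err}. There are $\nu$ and $R_0$ such that the following holds for each eigenvalue with $R_0\le|\lambda|\le\eps^{-1/\nu}$. At all but at most $|\lambda|^\nu+\log(1/\eps)$ steps of the run, $\lambda$ and a direction in the corresponding eigenspace are approximated with error at most $|\lambda|^\nu\eps$.
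\end{corollary}
\begin{proof}
By Lemma~\ref{le:bounds}, $|d'(\lambda)|\ge|\lambda|^{-\nu}$, while $d''$ and $\adj M$ are bounded by $|\lambda|^\nu$ within distance one of $\lambda$. Hence
\[
|d(s)|\ge\tfrac12|\lambda|^{-\nu}|s-\lambda|\quad\text{for }|s-\lambda|\le|\lambda|^{-2\nu}.
\]
In particular, all other eigenvalues lie outside this disc. This includes $-\bar\lambda$ if $\lambda$ is not imaginary. For $\zeta=\jmath/s$ we have $(\zeta-\cT)^{-1}=\zeta^{-1}(I+s(\cA_0-s)^{-1})$. By \eqref{eq:res}, we can therefore choose $\rho\le|\mu|/2$ and $\kappa$ with $1/\rho,\kappa\le|\lambda|^\nu$.

The vector $\cJ\overline{\iota f_{-\lambda}}$ is an eigenvector of $\cT^*$ for $\bar\mu$. So the spectral component of $\iota\phi_1$ at $\mu$ has norm at least
\[
|\bS(\phi_1,f_{-\lambda})|/\|\iota f_{-\lambda}\|\ge|\lambda|^{-\nu}.
\]
Now apply Theorem~\ref{th:count} and \eqref{eq:mstar}, and increase $\nu$.
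\end{proof}

\section{Illustration}\label{sec:ex}
A fixed problem has finitely many imaginary eigenvalues, so Theorem~\ref{th:main} mostly concerns other eigenvalues. The following example shows that the instability also reaches the imaginary ones. Consider the stable scalar system
\[
\dot x(t)=-x(t)+\tfrac14x(t-1)+w(t)
\]
with output $x(t)$. For a large integer $m$, put $\omega_m=4\pi m$ and choose the level $\gamma=1/g$ with $g=|\frac34+\jmath\omega_m|$. Then
\[
M(\lambda,z)=\begin{bmatrix}\lambda+1-\frac14z^{-1}&-g\\g&\lambda-1+\frac14z\end{bmatrix}.
\]
We take $\sigma=0$ and $\phi_1=[1\ \ 0]^\top$.

\begin{proposition}
The only imaginary eigenvalues are $\pm\jmath\omega_m$, and they are simple. There is a constant $\nu$ such that the following hold for all large $m$.
\begin{enumerate}
\item There is a real smooth $\delta$ with $\|\delta\|_\infty\le m^\nu4^{-m}$ and $\bS(\delta,\cK_m)=0$ such that $\gap(\jmath\omega_m,\cV)\ge m^{-\nu}$ for every neutral $\cV$ containing $\cK_m$ and $\cH^{-2}\phi_m+\delta$.
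\item Let Algorithm~\ref{al:new} start from $\iota\phi_1/\|\iota\phi_1\|$ and satisfy Assumption~\ref{as:err} with $\eps\le m^{-\nu}$. At all but at most $m^\nu+\log(1/\eps)$ steps, it returns an exactly imaginary value within $m^\nu\eps$ of $\jmath\omega_m$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $d(\jmath\omega)=g^2-|\jmath\omega+1-\frac14e^{-\jmath\omega}|^2$. For $\omega>0$, the derivative of the squared modulus is $2\omega+\sin\omega+\frac12\omega\cos\omega\ge\omega/2$. This proves the first claim, and gives $|d'(\jmath\omega_m)|\ge1$. Next,
\[
N(\lambda,z)=\begin{bmatrix}\frac34(\lambda-1+\frac14z)+g^2\\g(\lambda+\frac14-\frac14z^{-1})\end{bmatrix},\qquad
d(0)=\omega_m^2,\qquad|\det\Sigma(0)|=\frac{3g^2\omega_m^2}{256}\ge1 .
\]
In \eqref{eq:bez} take $Z=\adj\Sigma$ and $p=\det\Sigma$. All coefficients are bounded by a fixed power of $m$, and $|p(0)|\ge1$. The proof of Lemma~\ref{le:small} thus gives $|\psi_m|_{\bS}\le m^\nu4^{-m}$, with $\nu$ independent of $m$.

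Let $\lambda=\jmath\omega_m$. Then $\|N(\pm\lambda)\|\ge g\omega_m$, so Lemma~\ref{le:id} gives $|\beta(\lambda)|\ge m^{-\nu}$ and $a_1\le m^\nu$. The function $\delta_\lambda$ in \eqref{eq:pair} is bounded uniformly in $m$, and $|\bS(\delta_\lambda,c_\lambda)|=\|N(\lambda)\|/4$. Scale its real or imaginary part to norm $m^\nu4^{-m}$. Lemma~\ref{le:block} gives assertion 1.

Since $d(0)\ge1$, we have $\|\cT\|\le m^\nu$. All bounds in the proof of Corollary~\ref{co:range} therefore hold uniformly in $m$, which gives assertion 2.
\end{proof}

\section{Conclusions and outlook}\label{sec:con}
The choice of inner product decides whether neutrality can be enforced safely. With the Chebyshev inner product and the shift zero, one exponentially small error can end convergence for generic single-delay level set problems. With an inner product in which the form is unitary, the iteration is backward stable for all delays and all imaginary shifts. It also admits a carrier function that makes the cost per step independent of the shift.

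Several questions remain. Theorem~\ref{th:main} concerns the approximation of eigenfunctions, and assumes that later steps enforce neutrality exactly. It would be useful to describe the Ritz values when neutrality is enforced only up to rounding. The new method does not cover nonzero real shifts, and Theorem~\ref{th:count} excludes the multiple eigenvalue that occurs when $\gamma$ equals the $\cH_\infty$-norm. Finally, we have not tested Algorithm~\ref{al:new} numerically.

\appendix
\section{Proof that Assumption~\ref{as:gen} is generic}\label{ap:gen}
Fix $n\ge r\ge1$ and $\gamma$, and write $A_1=L_1L_2^\top$ with $L_1,L_2\in\R^{n\times r}$. The scaling of $\phi_1$ is irrelevant. Each of the three conditions fails on an algebraic subset of the parameters $(A_0,L_1,L_2,B,C,\phi_1)$. It thus suffices to find one point at which all three hold.

Take $B=0$, $C=0$, $A_0=\diag(1,\dots,n)$, $A_1=\diag(I_r,0)$ and $\phi_1=[1\ \cdots\ 1]^\top$. Then $M(0)$ is diagonal and invertible, and $b$ has no zero entry. The diagonal entries of $M$ that contain $z$ are $\lambda-i-z^{-1}$ and $\lambda+i+z$, for $i\le r$.

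Over the field $\C(\lambda)$, the polynomial $z^rd$ has the $2r$ distinct nonzero roots $1/(\lambda-i)$ and $-(\lambda+i)$. At each root exactly one diagonal entry vanishes. Its image under $\partial_\lambda+z\partial_z$, which is $1+z^{-1}$ or $1+z$, does not vanish there. This proves (iii).

For $i\le r$, consider entry $i$ of $z^{-1}N$ and entry $n+i$ of $N$. Up to nonzero factors in $\C(\lambda)$, these are $z^{-r}$ times the Lagrange polynomials of the $2r$ roots. They therefore span $z^{-r},\dots,z^{r-1}$. Entry $1$ of $N$ adds $z^r$ to this span, and entry $n+1$ of $z^{-1}N$ adds $z^{-r-1}$. This proves (ii).

\section{Derivation of the bound \eqref{eq:mstar}}\label{ap:sv}
Put $L=\sum_kr_k\tau_k$. By \eqref{eq:res}, $\cT$ differs by an operator of real rank at most $4n$ from a direct sum of integration operators, with $2r_k$ copies on $[0,\tau_k]$. Integration on $[0,\tau]$ has the singular values $2\tau/((2l-1)\pi)$, $l\ge1$. Counted over $\R$, the direct sum therefore has at most $8L/(\pi s)$ singular values that are $\ge s$. Hence $\mathsf s_{4n+l}\le3L/l$.

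For $a\ge0$, the product $\prod_{l=1}^k(1+a/l)$ is the coefficient of $x^k$ in $(1-x)^{-a-1}$. Evaluating at $x=3/4$ bounds it by $4^{a+1}(4/3)^k$. Taking $a=48\kappa L$, we find
\[
\prod_{i=1}^{4n+k}\big(8\kappa\mathsf s_i+\tfrac12\big)\le(9\kappa\|\cT\|)^{4n}\,4^{48\kappa L+1}\,(2/3)^k,
\]
and \eqref{eq:mstar} follows.

\end{document}
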